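# Optimal Error under Nasty Noise Is Efficiently Attainable When the Marginal Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning from a sample in which an adversary has replaced a fraction $\eta$ of the examples, points and labels alike. When the input distribution is known, the optimal error of a randomized classifier is $\eta$ (Blanc, 2026). No efficient way of reaching this value was known, even with an oracle for empirical risk minimization (ERM). We show that every approximate stationary point of an explicit objective reaches it. This gives error $\eta+\varepsilon$ from $O(d/\varepsilon^2)$ corrupted examples and $O(\varepsilon^{-3})$ ERM calls, for every class of VC dimension $d$. For classes with nonnegative polynomial approximators, linear programming replaces the oracle. This halves the $2\eta+\varepsilon$ guarantee of existing low-degree learners and removes their moment assumptions. A statistical query lower bound shows that nonnegative approximation is the right requirement.

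## 1. Introduction

Training data can be tampered with in ways that go beyond wrong labels. In the *nasty noise* model (Bshouty et al., 2002), also called strong contamination, an adversary inspects the sample and replaces a fraction $\eta$ of it by examples of its choice. The learner is then evaluated on clean data.

A deterministic classifier cannot guarantee an error below $2\eta$ in this model. That value is now attained efficiently for constant-depth circuits and other classes with low-degree approximators (Klivans et al., 2025a,b). Randomized classifiers can do better. Blanc (2026) proved that their optimal error is $\frac32\eta$ when the input distribution is unknown, and $\eta$ when it is known. His learner for the first case is efficient given an ERM oracle, but his learner for the second has no such guarantee. Two questions remain. Can error $\eta$ be reached with an ERM oracle? Can it be reached without an oracle for the standard classes, where ERM is itself intractable?

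We answer both questions positively. We treat the two labels separately. For each label, a real-valued vote assigns weights to the corrupted examples and to a clean unlabeled sample. The weights are chosen so that, at a stationary point, each inserted or deleted example costs at most *half* a mistake. A replacement is one deletion and one insertion, which gives error $\eta$. The argument asks only that the function we compare against be nonnegative on the inserted points. Nonnegative polynomials can therefore stand in for concepts, and no outlier removal is needed.

Section 2 fixes the setting, and Section 3 recalls earlier guarantees. Section 4 proves the main bound and derives the algorithm, which Section 5 compares with other work. Section 6 gives the generalization guarantees and the oracle-efficient learner. Section 7 specializes the method to polynomials, and Section 8 proves the lower bound.

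## 2. Nasty Noise Setting

Let $D$ be a distribution on a space $X$, and let $c:X\to\{-1,1\}$ be the target concept. For a label $y$, write $c_y(x)=\mathbf 1[c(x)=y]$. A *randomized classifier* is a function $h:X\to[0,1]$ that predicts $+1$ at $x$ with probability $h(x)$. Its risk is

$$R(h)=\mathbb E_{x\sim D}\,|h(x)-c_+(x)|.$$

Thresholding $h$ at $\frac12$ gives a deterministic classifier with risk at most $2R(h)$. We make the usual measurability assumptions on function classes, and $C$ denotes an absolute constant.

**The samples.** The clean sample $Z$ consists of $n$ independent points from $D$, labeled by $c$. The learner knows $n$, but receives an arbitrary multiset $S$ of labeled points in place of $Z$. We measure the corruption by the size of the multiset symmetric difference,

$$\Delta=|S\,\triangle\,Z|,$$

which counts deletions plus insertions. Replacing at most $\eta n$ examples gives $\Delta/(2n)\le\eta$. If the number of replacements is $\mathrm{Binomial}(n,\eta)$, as in Bshouty et al. (2002), the same holds up to a Hoeffding deviation.

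Our learners use their knowledge of $D$ only to draw unlabeled samples $U\sim D^m$. They do not need to know $\Delta$, and the adversary may see $U$.

**Notation.** Let $Z_y$ and $S_y$ be the multisets of points labeled $y$ in $Z$ and $S$. Put $G_y=Z_y\cap S_y$ and $\Delta_y=|S_y\triangle Z_y|$, so that $\Delta=\Delta_++\Delta_-$. For a function $f$, write

$$D[f]=\mathbb E_{D} f,\qquad U[f]=\frac1m\sum_{x\in U}f(x),\qquad S_y[f]=\frac1n\sum_{x\in S_y}f(x).$$

The sums $Z_y[f]$ and $G_y[f]$ are also normalized by $n$. We assume throughout that $|S|\le3n$. Otherwise $\Delta/(2n)>1$, and any classifier satisfies our final guarantees.

## 3. Some Previous Guarantees

Two classical examples set the benchmarks (Kearns & Li, 1993; Cesa-Bianchi et al., 1999; Bshouty et al., 2002). Suppose that two concepts disagree on a set of mass $2\eta$. An adversary who replaces the labels on this set by coin flips changes an expected fraction $\eta$ of the sample, and makes the two concepts indistinguishable. The risks of any classifier against them sum to at least $2\eta$. Hence risk $\eta$ is unavoidable, even when $D$ is known.

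Under *malicious* noise, each example is independently supplied by the adversary with probability $\eta$. Such an adversary can balance the labels on a set of mass $\eta/(1-\eta)$, so risk $\eta/(2(1-\eta))$ is unavoidable.

The best known upper bounds are as follows. We state them informally, since our proofs do not use them.

**Theorem 1** (Blanc, 2026). *For a class of VC dimension $d$, a sample of size $d\cdot\mathrm{poly}(1/\varepsilon)$ suffices for a randomized classifier to reach risk*

1. *$\eta/(2(1-\eta))+\varepsilon$ under malicious noise;*
2. *$\frac32\eta+\varepsilon$ under nasty noise;*
3. *$\eta+\varepsilon$ under nasty noise, when $D$ is known.*

*All three values are optimal. The first two learners are efficient given an ERM oracle.*

**Theorem 2** (Klivans et al., 2025b). *Let $D$ be a hypercontractive distribution on $\mathbb R^p$. Suppose that every concept is approximated in $L^2(D)$, to accuracy $\mathrm{poly}(\varepsilon)$, by a polynomial of degree $k$. Then risk $2\eta+\varepsilon$ is achievable under nasty noise, in a running time whose dependence on the dimension is $p^{O(k)}$.*

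Thus, for a known marginal, the best general guarantees were $\frac32\eta$ with an ERM oracle and $2\eta$ for low-degree algorithms. The optimum is $\eta$.

## 4. A New Bound on the Risk

**Three scalar functions.** Fix a smoothing parameter $s\in(0,\frac12]$. For $t\in[0,1]$, define

$$\omega(t)=\min\Big\{1,\frac1{2t}\Big\},\qquad g(t)=\min\Big\{1,\max\Big\{0,\,1+\frac{t-1/2}{s}\Big\}\Big\},\qquad a(t)=\omega(t)+g(t)-1,$$

with $\omega(0)=1$. On $[0,\frac12]$ we have $\omega=1$ and $a=g$. On $[\frac12,1]$ we have $g=1$ and $a=\omega$. All three functions therefore take values in $[0,1]$. The function $\omega$ is $2$-Lipschitz, and $g$ and $a$ are $(1/s)$-Lipschitz. Moreover,

$$t\,\omega(t)\le\frac12,\qquad t\,a(t)\ge\frac{g(t)}2-\frac s4. \tag{1}$$

To check the second inequality, note that $g(t)/2-t\,a(t)$ vanishes outside $[\frac12-s,\frac12]$. At $t=\frac12-u$ with $0\le u\le s$, it equals $u(1-u/s)\le s/4$.

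**Votes and their gaps.** A *vote* is a function $q:X\to[0,1]$. Two votes $q_+$ and $q_-$, one for each label, define the classifier

$$h=\tfrac12\big(g(q_+)+1-g(q_-)\big). \tag{2}$$

For a label $y$ and a vote $q$, define

$$L_{y,q}(f)=U[a(q)f]-S_y[\omega(q)f],\qquad L^*_{y,q}=U[a(q)c_y]-G_y[\omega(q)].$$

The learner can compute the linear functional $L_{y,q}$. The benchmark $L^*_{y,q}$ is the value that the true concept would obtain if it received no credit for inserted points. The *gap* of $q$ is

$$\gamma_y(q)=L_{y,q}(q)-L^*_{y,q}.$$

Finally, we record the sampling error. Put

$$b_{y,q}=\big(\omega(q)-\tfrac12\big)c_y,\qquad e_{y,q}=\tfrac12|g(q)-c_y|-b_{y,q},$$

$$\xi_y(q)=\big(D[e_{y,q}]-U[e_{y,q}]\big)+\big(D[b_{y,q}]-Z_y[b_{y,q}]\big).$$

Since $b_{y,q}$ vanishes where $c\neq y$, the quantity $Z_y[b_{y,q}]$ is the empirical mean of $b_{y,q}$ over all $n$ clean points.

**The bound.** The following inequality is deterministic.

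**Theorem 3.** *For all samples $Z,S,U$ and all votes $q_+,q_-$, the classifier (2) satisfies*

$$R(h)\le\frac{\Delta}{2n}+\sum_y\gamma_y(q_y)+\sum_y\xi_y(q_y)+\frac s2.$$

*Proof.* Fix $y$ and write $q=q_y$. By definition,

$$\gamma_y(q)=U[a(q)(q-c_y)]+\big(G_y[\omega(q)]-S_y[q\,\omega(q)]\big). \tag{3}$$

Because $c_y$ is $\{0,1\}$-valued, $|g(q)-c_y|=g(q)+c_y-2g(q)c_y$. By (1), we have pointwise

$$a(q)(q-c_y)\ \ge\ \frac{g(q)}2-\frac s4-\big(\omega(q)+g(q)-1\big)c_y\ =\ e_{y,q}-\frac s4 .$$

For the second term of (3), we use $q\,\omega(q)\le\frac12$ and then $\omega-\frac12\le\frac12$:

$$\begin{aligned}
G_y[\omega(q)]-S_y[q\,\omega(q)]
&\ge G_y\big[\omega(q)-\tfrac12\big]-\frac{|S_y\setminus G_y|}{2n}\\
&\ge Z_y\big[\omega(q)-\tfrac12\big]-\frac{|Z_y\setminus G_y|+|S_y\setminus G_y|}{2n}\\
&=Z_y[b_{y,q}]-\frac{\Delta_y}{2n}.
\end{aligned}$$

Substitute both estimates into (3). Since $e_{y,q}+b_{y,q}=\frac12|g(q)-c_y|$, we obtain

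$$\tfrac12D\big[|g(q_y)-c_y|\big]\le\frac{\Delta_y}{2n}+\gamma_y(q_y)+\xi_y(q_y)+\frac s4. \tag{4}$$

Finally, $h-c_+=\frac12(g(q_+)-c_+)-\frac12(g(q_-)-c_-)$. Summing (4) over the two labels proves the claim. ∎

**Reading the bound.** Apart from the smoothing cost $s/2$, there are three terms. **(i)** The term $\Delta/(2n)$ is the unavoidable error of Section 3. **(ii)** The gaps are an optimization error, which we control next. **(iii)** The terms $\xi_y$ compare $D$ with clean samples only. They are controlled in Section 6.

For intuition, suppose that the examples labeled $y$ had a density with respect to $D$. Clipping this density at $1$ could only bring it closer to $c_y$. A finite sample offers no usable density, and $g(q_y)$ takes the place of its clipped version.

**Making the gap small.** Let $\mathcal F_y$ be a family of votes. An *oracle with slack $\zeta_y$* takes a vote $q$ and returns some $f\in\mathcal F_y$ such that

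$$L_{y,q}(f)\le L^*_{y,q}+\zeta_y. \tag{5}$$

The slack may depend on the samples, and the learner need not know it.

> **Algorithm 1.** For each label $y$, start from $q=0$ and repeat the following steps.
>
> 1. Call the oracle on $q$ to obtain $f$.
> 2. If $L_{y,q}(q)-L_{y,q}(f)\le s$, set $q_y=q$ and stop.
> 3. Otherwise replace $q$ by $q+\lambda(f-q)$, where $\lambda=s^2/4$.
>
> Output the classifier (2).

**Theorem 4.** *Algorithm 1 makes at most $24/s^3+1$ oracle calls per label. Its votes satisfy $q_y\in\operatorname{conv}(\mathcal F_y\cup\{0\})$, and*

$$R(h)\le\frac{\Delta}{2n}+\frac{5s}2+\sum_y\big(\zeta_y+\xi_y(q_y)\big).$$

*Proof.* Let $A(t)=\int_0^ta$ and $\Omega(t)=\int_0^t\omega$, and consider the objective

$$\Psi(q)=U[A(q)]-S_y[\Omega(q)].$$

Its derivative at $q$ is $L_{y,q}$. We have $\Psi(0)=0$, and $\Psi(q)\ge-3$ for every vote because $|S_y|\le 3n$. The Lipschitz bounds on $a$ and $\omega$, together with $|f-q|\le1$, give

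$$\Psi\big(q+\lambda(f-q)\big)\le\Psi(q)+\lambda L_{y,q}(f-q)+\lambda^2\Big(\frac1{2s}+3\Big).$$

The last term is at most $2\lambda^2/s$. Each update therefore decreases $\Psi$ by at least $\lambda s-2\lambda^2/s=s^3/8$, so there are at most $24/s^3$ updates.

Every update is a convex combination, which proves the claim about $q_y$. The stopping rule and (5) give $\gamma_y(q_y)\le s+\zeta_y$. The risk bound now follows from Theorem 3. ∎

The objective $\Psi$ is not convex, but Theorem 3 requires only approximate stationarity.

## 5. Comparison With Related Works

### 5.1. On randomized classifiers

Cesa-Bianchi et al. (1999) showed that randomized predictions help against malicious noise. The optimal constants, including the statistical attainability of $\eta$, are due to Blanc (2026). He also builds malicious and distribution-free learners by post-processing a real-valued score. Our contribution is the weighting scheme behind Theorem 3, which makes the fixed-distribution optimum computable. We measure corruption by $\Delta$, so the same algorithm also attains the optimal constant for malicious noise (Appendix B).

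### 5.2. On outlier removal and polynomial regression

Earlier low-degree learners first filter the sample, so that polynomials cannot be too large on the remaining points (Diakonikolas et al., 2018; Klivans et al., 2025a,b). Moment assumptions on $D$ enter through this step. We have no filtering step. In (5), a large value of the comparison function at an inserted point is harmless, and a negative value is excluded by assumption.

The linear program of Section 7 is a weighted, one-sided relative of $L^1$ polynomial regression (Kalai et al., 2008). Related programs appear in reliable learning (Kanade & Thaler, 2014) and in learning from positive and unlabeled data (Lee et al., 2025).

For halfspaces there are fully polynomial algorithms with error $O(\eta)$ under the Gaussian (Diakonikolas et al., 2018) and $\tilde O(\eta)$ on the hypercube (Diakonikolas et al., 2026). They are faster than ours, but do not attain the optimal error.

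### 5.3. On stationary points

Algorithm 1 is the Frank–Wolfe method, and its iteration count follows the standard nonconvex analysis (Lacoste-Julien, 2016). The principle that stationarity can suffice for robustness is known in mean estimation (Cheng et al., 2020; Zhu et al., 2022). Those works optimize over sample weights. Here the weights are functions of a vote, which lets us evaluate the same weights on the corrupted and the unlabeled samples.

## 6. Generalization Guarantees

The votes depend on $S$, so we need to bound $\xi_y$ uniformly. The following standard estimate is proved in Appendix A.

**Lemma 5.** *Let $\mathcal F$ be a family of votes of pseudo-dimension at most $d$, where $d\ge1$. Let $\varphi:[0,1]\times X\to[-1,1]$ be $\kappa$-Lipschitz in its first argument, where $\kappa\ge1$. For independent $x_1,\dots,x_\ell\sim D$, set*

$$W=\sup_{q\in\operatorname{conv}(\mathcal F\cup\{0\})}\Big|\frac1\ell\sum_{i=1}^\ell\varphi(q(x_i),x_i)-\mathbb E_D\,\varphi(q(x),x)\Big|.$$

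*Then $\mathbb EW\le C\kappa\sqrt{d/\ell}$. With probability at least $1-\delta$, we have $W\le\mathbb EW+\sqrt{2\ln(1/\delta)/\ell}$.*

Taking suprema over $\operatorname{conv}(\mathcal F_y\cup\{0\})$, define

$$W_y^U=\sup_q\big|D[e_{y,q}]-U[e_{y,q}]\big|,\qquad W_y^Z=\sup_q\big|D[b_{y,q}]-Z_y[b_{y,q}]\big|.$$

These quantities do not depend on $S$, and $\xi_y(q_y)\le W_y^U+W_y^Z$. As functions of $q(x)$, $e_{y,q}$ is $(2/s)$-Lipschitz and $b_{y,q}$ is $2$-Lipschitz. If $\mathcal F_y$ has pseudo-dimension at most $d$, Lemma 5 gives

$$\mathbb EW_y^U\le\frac Cs\sqrt{\frac dm},\qquad \mathbb EW_y^Z\le C\sqrt{\frac dn}. \tag{6}$$

The smoothing parameter thus affects only the unlabeled sample size.

We can now answer the first question of the introduction. An ERM oracle for a class $\mathcal C$ takes a finite labeled multiset and returns a concept of $\mathcal C$ with the fewest mistakes on it.

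**Theorem 6.** *Let $\mathcal C$ have VC dimension $d\ge1$, and let $\varepsilon,\delta\in(0,1)$. Take*

$$n\ge C\,\frac{d+\ln(1/\delta)}{\varepsilon^2},\qquad m\ge C\Big(\frac d{\varepsilon^4}+\frac{\ln(1/\delta)}{\varepsilon^2}\Big).$$

*There is a learner that makes $O(\varepsilon^{-3})$ ERM calls, performs $\mathrm{poly}(n,m,1/\varepsilon)$ other operations and concept evaluations, and has the following guarantee. For every $D$ and every $c\in\mathcal C$, with probability at least $1-\delta$ over $Z$ and $U$, simultaneously for all $S$,*

$$R(h)\le\frac{\Delta}{2n}+\varepsilon.$$

*In particular, $R(h)\le\eta+\varepsilon$ if at most $\eta n$ examples were replaced.*

*Proof.* Run Algorithm 1 with $s=\varepsilon/10$ and $\mathcal F_y=\{c'_y:c'\in\mathcal C\}$, which has pseudo-dimension $d$.

To implement the oracle, give each $x\in U$ the label $-y$ and the weight $a(q(x))/m$. Give each $x\in S_y$ the label $y$ and the weight $\omega(q(x))/n$. The weighted error of a concept $c'$ is then

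$$L_{y,q}(c'_y)+S_y[\omega(q)],$$

and the second term does not depend on $c'$.

Round the values of $a$ and $\omega$ down to multiples of $1/K$, where $K=\lceil8/s\rceil$. This changes every weighted error by at most $4/K$. The rounded weights are multiples of $1/(nmK)$, so repeating points gives an equivalent unweighted multiset of size at most $4nmK$. One ERM call on this multiset yields $f\in\mathcal F_y$ with

$$L_{y,q}(f)\le L_{y,q}(c_y)+s\le L^*_{y,q}+s.$$

The last step holds because $c_y=1$ on $G_y$ and $c_y\ge0$ on the inserted points. Thus $\zeta_y=s$ is a valid slack.

By (6), the tail bound of Lemma 5 and a union bound, the four quantities $W_\pm^U,W_\pm^Z$ are all at most $\varepsilon/8$ with probability at least $1-\delta$. On this event, Theorem 4 gives

$$R(h)\le\frac{\Delta}{2n}+\frac92s+\frac\varepsilon2\le\frac{\Delta}{2n}+\varepsilon.\qquad∎$$

## 7. Specialization to Low-Degree Polynomials

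We now remove the ERM oracle. Let $V$ be a linear space of real functions on $X$, of dimension $N\ge1$, given by a basis that we can evaluate. Define the *nonnegative approximation error*

$$\tau_V(c)=\sum_y\ \inf\big\{D[|v-c_y|]\ :\ v\in V,\ v\ge0\text{ on }X\big\}.$$

We write $\tau_k(c)$ when $V$ is the space of polynomials of degree at most $k$.

**An oracle by linear programming.** Given $y$ and $q$, minimize over $v\in V$ the convex function

$$\Lambda(v)=U\big[a(q)\max\{v,0\}\big]-S_y\big[\omega(q)\min\{v,1\}\big]. \tag{7}$$

This is a feasible linear program with at most $N+m+3n$ variables. Its value is at least $-3$, so it has a minimizer $\hat v$. The oracle returns $f=\min\{1,\max\{0,\hat v\}\}$.

Only the objective of (7) changes between rounds. For rational feature values, basic solutions therefore have polynomial bit length uniformly over the rounds, and Algorithm 1 runs in polynomial time.

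**Theorem 7.** *Let $\varepsilon,\delta\in(0,1)$ and $n\ge C(N+\ln(1/\delta))/\varepsilon^2$. There is a learner that draws $O(N\varepsilon^{-6}\ln(2/\delta))$ unlabeled points, solves $O(\varepsilon^{-5}\ln(2/\delta))$ programs of the form (7), and has the following guarantee. For every distribution $D$ and every concept $c$, with probability at least $1-\delta$, simultaneously for all $S$,*

$$R(h)\le\frac{\Delta}{2n}+\tau_V(c)+\varepsilon.$$

*Proof.* Fix nonnegative $v_+,v_-\in V$ with $\sum_yD[|v_y-c_y|]\le\tau_V(c)+\varepsilon/8$. We write $t^+=\max\{t,0\}$.

We first bound the slack. The returned vote satisfies $\min\{\hat v,1\}\le f\le\max\{\hat v,0\}$. Hence

$$L_{y,q}(f)\le\Lambda(\hat v)\le\Lambda(v_y).$$

Because $v_y\ge0$, dropping the inserted points can only increase $\Lambda(v_y)$. Using $0\le a,\omega\le1$, we get

$$\begin{aligned}
\Lambda(v_y)&\le U[a(q)v_y]-G_y\big[\omega(q)\min\{v_y,1\}\big]\\
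&\le L^*_{y,q}+U\big[(v_y-c_y)^+\big]+Z_y\big[(c_y-v_y)^+\big].
\end{aligned}$$

The sum of the last two terms is therefore a valid slack $\zeta_y$, for every $q$ and every $S$.

The clipped functions of $V$ have pseudo-dimension at most $N$. Indeed, the pseudo-dimension of a vector space is its dimension, and composition with a nondecreasing map cannot increase it (Anthony & Bartlett, 1999, Chapter 11). So (6) holds with $d=N$.

The function $(v_y-c_y)^+$ may have heavy tails, which we handle by averaging. Take $s=\varepsilon/10$ and $m=\lceil CN/\varepsilon^4\rceil$. Run Algorithm 1 on the same $S$ with $J=\lceil C\varepsilon^{-2}\ln(2/\delta)\rceil$ independent unlabeled samples $U_1,\dots,U_J$. Let $h$ be the average of the outputs $h_1,\dots,h_J$. Define the nonnegative quantities

$$B=\sum_y\Big(Z_y\big[(c_y-v_y)^+\big]+W_y^Z\Big),\qquad T_j=\sum_y\Big(U_j\big[(v_y-c_y)^+\big]+W_y^{U_j}\Big).$$

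Theorem 4 and the trivial bound $R(h_j)\le1$ give

$$R(h)=\frac1J\sum_jR(h_j)\le\frac\Delta{2n}+\frac\varepsilon4+B+\frac1J\sum_j\min\{1,T_j\}. \tag{8}$$

Neither $B$ nor the $T_j$ depend on $S$.

The function $(c_y-v_y)^+$ takes values in $[0,1]$ and vanishes where $c\ne y$. Its $Z_y$-sum is thus an empirical mean over the $n$ clean points. By Hoeffding's inequality and Lemma 5, with probability at least $1-\delta/2$,

$$B\le\sum_yD\big[(c_y-v_y)^+\big]+\frac\varepsilon4.$$

The $T_j$ are independent, and (6) gives $\mathbb ET_j\le\sum_yD[(v_y-c_y)^+]+\varepsilon/8$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$\frac1J\sum_j\min\{1,T_j\}\le\sum_yD\big[(v_y-c_y)^+\big]+\frac\varepsilon4.$$

Substituting both bounds into (8) yields

$$R(h)\le\frac{\Delta}{2n}+\sum_yD[|v_y-c_y|]+\frac{3\varepsilon}4\le\frac{\Delta}{2n}+\tau_V(c)+\varepsilon.\qquad∎$$

**From known approximators to nonnegative ones.** Both of the usual forms of approximation bound $\tau_k$.

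Suppose that $\|v-c_+\|_{L^2(D)}\le\sigma\le1$ for a polynomial $v$ of degree $k$. By the Cauchy–Schwarz inequality,

$$D[|v^2-c_+|]=D\big[|v-c_+|\,|v+c_+|\big]\le\sigma(2+\sigma).$$

The same bound holds for $(1-v)^2$ and $c_-$. Hence $\tau_{2k}(c)\le6\sigma$.

Suppose instead that polynomials of degree $k$ *sandwich* the concept, meaning that $\underline v\le c_+\le\overline v$ and $D[\overline v-\underline v]\le\sigma$. Then $\overline v$ and $1-\underline v$ are nonnegative, and $\tau_k(c)\le\sigma$.

Polynomials of degree $k$ in $p$ variables span a space of dimension at most $(p+1)^k$. Applying Theorem 7 with accuracy $\varepsilon/2$ answers the second question of the introduction.

**Corollary 8.** *Let $D$ be any distribution on $X\subseteq\mathbb R^p$ from which the learner can sample. Suppose that every target has degree-$k$ approximators, of $L^2$ or sandwiching type, with $\sigma\le\varepsilon/12$. Then risk $\eta+\varepsilon$ is achievable under nasty noise, with probability at least $1-\delta$, by solving $\mathrm{poly}(1/\varepsilon,\ln(1/\delta))$ linear programs of size $(p+1)^{O(k)}\,\mathrm{poly}(1/\varepsilon,\ln(1/\delta))$.*

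The corollary applies with the following published degree bounds.

| Class | Marginal | Degree $k$ | Approximator |
|---|---|---|---|
| Halfspaces | Uniform on $\{\pm1\}^p$ | $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ | Sandwiching (Diakonikolas et al., 2010) |
| $\mathsf{AC}^0$ circuits of size $w$ and depth $t$ | Uniform on $\{\pm1\}^p$ | $O(\log w)^{t-1}\log(1/\varepsilon)$ | $L^2$ (Tal, 2017) |
| Monotone functions | Uniform on $\{\pm1\}^p$ | $O(\sqrt p/\varepsilon^2)$ | $L^2$ (Bshouty & Tamon, 1996) |
| Sets of Gaussian surface area at most $\Gamma$ | Standard Gaussian | $O(\Gamma^2/\varepsilon^4)$ | $L^2$ (Klivans et al., 2008) |

Thresholding the output gives a deterministic classifier with risk at most $2\eta+2\varepsilon$. Hypercontractivity is therefore unnecessary even for the deterministic guarantee of Theorem 2.

## 8. A Statistical Query Lower Bound

We now show that the term $\tau_k$ cannot be reduced by more than a factor of two by statistical query algorithms of comparable complexity. The proof adapts the duality method developed for label noise by Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). In our setting, the dual variable of the nonnegativity constraint corresponds to mass inserted by the adversary.

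**The model.** Let $D$ be uniform on $\{\pm1\}^p$. At noise rate $\eta$, the adversary chooses a distribution $P$ within total variation distance $\eta$ of the clean labeled distribution. By maximal coupling, a nasty adversary can simulate $P$ with at most $\mathrm{Binomial}(n,\eta)$ replacements. The learner knows $D$ and $\eta$. It submits queries $\phi:X\times\{\pm1\}\to[-1,1]$ and receives $\mathbb E_P\phi$ up to an additive tolerance $\theta$.

Given $c:\{\pm1\}^r\to\{\pm1\}$ with $r\le p$, let $\mathcal C_p(c)$ consist of the functions

$$c^{\pi,u}(x)=u_0\,c(u_1x_{\pi(1)},\dots,u_rx_{\pi(r)}),$$

where $\pi:[r]\to[p]$ is injective and $u\in\{\pm1\}^{r+1}$. Each of them has nonnegative approximation error at most $\tau_k(c)$. Theorem 7 therefore learns this class with risk $\eta+\tau_k(c)+\varepsilon$, at every noise rate, in time $p^{O(k)}\mathrm{poly}(1/\varepsilon)$.

**Theorem 9.** *Let $k\ge0$ and $\eta=(1-\tau_k(c))/2$. Consider any randomized learner that makes at most $M$ queries of tolerance $\theta$. There are a target in $\mathcal C_p(c)$, a corruption of rate $\eta$ and valid query answers for which*

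$$\mathbb E\,R(h)\ \ge\ \eta+\frac{\tau_k(c)}2-\frac M{\theta^2}\Big(\frac rp\Big)^{k+1}.$$

*Proof.* We first work on $\{\pm1\}^r$ with the uniform distribution. Let $V$ be the space of polynomials of degree at most $k$, and let $V^+$ be the cone of its nonnegative elements. By the minimax theorem,

$$\inf_{v\in V^+}\mathbb E|c_y-v|=\max_{\|\alpha\|_\infty\le1}\ \inf_{v\in V^+}\mathbb E[\alpha(c_y-v)].$$

The inner infimum equals $\mathbb E[\alpha c_y]$ if $\mathbb E[\alpha v]\le0$ for all $v\in V^+$, and it is $-\infty$ otherwise. Let $\alpha_y$ be a maximizer, so that $\sum_y\mathbb E[\alpha_yc_y]=\tau_k(c)$.

By Farkas' lemma, the dual cone of $V^+$ is the sum of $V^\perp$ and the cone of nonnegative functions. Since $-\alpha_y$ lies in this dual cone, there is $\psi_y\in V^\perp$ with $\psi_y\ge\alpha_y\ge-1$.

Constants belong to $V$, so $1+\psi_y$ is a probability density. Its Fourier coefficients are consequently bounded by $1$. Thus

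$$\hat\psi_y(I)=0\ \text{ for }|I|\le k,\qquad|\hat\psi_y(I)|\le1\ \text{ for all }I. \tag{9}$$

Consider the distribution with density $1+\psi_y(x)$ relative to a uniform pair $(x,y)$. The clean distribution has density $2c_y(x)$. Their overlap is

$$\frac12\sum_y\mathbb E\min\{1+\psi_y,\,2c_y\}\ \ge\ \frac12\sum_y\mathbb E[(1+\alpha_y)c_y]\ =\ \frac{1+\tau_k(c)}2.$$

Their total variation distance is therefore at most $\eta$.

We now embed this distribution in dimension $p$. Let $P_0$ be uniform on $\{\pm1\}^p\times\{\pm1\}$. Let $P^{\pi,u}$ have density

$$1+\psi_{u_0y}(u_1x_{\pi(1)},\dots,u_rx_{\pi(r)})$$

relative to $P_0$. By the overlap bound, it is a valid corruption for the target $c^{\pi,u}$. For a query $\phi$, write $\phi_y=\phi(\cdot,y)$. Then

$$\mathbb E_{P^{\pi,u}}\phi-\mathbb E_{P_0}\phi=\frac12\sum_y\ \sum_{I\subseteq[r],\,|I|>k}\hat\psi_{u_0y}(I)\,\hat\phi_y(\pi(I))\prod_{i\in I}u_i.$$

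Draw $(\pi,u)$ uniformly. Apply Jensen's inequality to the average over $y$, then the orthogonality of the products $\prod_{i\in I}u_i$, then (9). Since $\pi(I)$ is a uniform subset of $[p]$ of size $|I|$, we obtain

$$\mathbb E_{\pi,u}\big(\mathbb E_{P^{\pi,u}}\phi-\mathbb E_{P_0}\phi\big)^2\le\frac12\sum_y\sum_{j=k+1}^r\frac{\binom rj}{\binom pj}\sum_{|I'|=j}\hat\phi_y(I')^2\le\Big(\frac rp\Big)^{k+1}.$$

The last step uses $\binom rj/\binom pj\le(r/p)^j$ and Parseval's identity.

Let the oracle answer $\mathbb E_{P_0}\phi$ whenever this is valid, and the exact value otherwise. Fix the learner's random bits. Consider the reference run in which every answer is $\mathbb E_{P_0}\phi$. Its queries and its output $h_0$ do not depend on $(\pi,u)$. By Markov's inequality and a union bound, the actual run differs from the reference run with probability at most $M\theta^{-2}(r/p)^{k+1}$.

Because the sign $u_0$ is uniform, the average risk of $h_0$ is exactly $\frac12=\eta+\tau_k(c)/2$. Risks lie in $[0,1]$, so the claimed inequality holds on average over $(\pi,u)$ and the learner's random bits. It therefore holds for some $(\pi,u)$. ∎

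To compare the two bounds, let $k^*$ be the least degree with $\tau_{k^*}(c)\le\varepsilon$, and suppose that $k^*\ge1$ and $r\le\sqrt p$. Theorem 7 achieves risk $\eta+2\varepsilon$ in time $p^{O(k^*)}\mathrm{poly}(1/\varepsilon)$. By Theorem 9 with $k=k^*-1$, a statistical query learner with expected risk at most $\eta+\varepsilon/4$ at every noise rate needs $M/\theta^2\ge(\varepsilon/4)\,p^{k^*/2}$.

## 9. Conclusion

With access to the clean marginal, the optimal error $\eta$ under nasty noise can be reached with $O(\varepsilon^{-3})$ ERM calls. For classes with nonnegative low-degree approximators, it can be reached by linear programming, under any marginal. Both results follow from one inequality, which charges half a mistake for each inserted or deleted example.

Some questions remain open. We have not optimized the number of unlabeled examples. Our lower bound is for statistical queries on the hypercube, at a noise rate near $\frac12$ when $\tau_k$ is small, and it leaves a factor of two in the excess risk. We also do not know how much the nonnegativity constraint can increase the $L^1$ approximation degree. An answer would quantify the computational cost of corrupted points, compared with corrupted labels.

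## Supplementary Material

### A. Proof of Lemma 5

Write $\varphi(t,x)=\varphi(0,x)+\varphi_0(t,x)$. The first summand does not depend on $q$ and has variance at most $1$. It contributes at most $\ell^{-1/2}$ to $\mathbb EW$.

The function $\varphi_0(\cdot,x)$ is $\kappa$-Lipschitz and vanishes at $0$. Let $\rho_1,\dots,\rho_\ell$ be independent random signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) bound the contribution of $\varphi_0$ by

$$4\kappa\,\mathbb E\sup_{q\in\operatorname{conv}(\mathcal F\cup\{0\})}\Big|\frac1\ell\sum_i\rho_iq(x_i)\Big|=4\kappa\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1\ell\sum_i\rho_if(x_i)\Big|.$$

A $[0,1]$-valued class of pseudo-dimension at most $d$ has $L^2$ covering numbers at most $(C/t)^{Cd}$ at every scale $t\in(0,1]$, under every probability measure (Haussler, 1995). Dudley's entropy integral then bounds the last expectation by $C\sqrt{d/\ell}$. This proves the first claim.

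Changing one sample point changes $W$ by at most $2/\ell$. The second claim follows from McDiarmid's inequality. ∎

### B. Malicious Noise

Suppose that the learner receives $\ell$ examples with malicious noise of known rate $\eta\le\frac12$. View the clean examples as being read from an infinite independent stream. Set $n=\lceil(1-\eta)\ell\rceil$, and let $Z$ consist of the first $n$ elements of the stream.

The learner sees the first $\ell_0$ elements, where $\ell_0\sim\mathrm{Binomial}(\ell,1-\eta)$, together with $\ell-\ell_0$ adversarial examples. Hence

$$\Delta\le|\ell_0-n|+\ell-\ell_0.$$

By Hoeffding's inequality, with probability at least $1-\delta$,

$$\frac\Delta{2n}\le\frac{\eta}{2(1-\eta)}+C\sqrt{\frac{\ln(2/\delta)}{n}}.$$

Theorems 6 and 7 hold simultaneously for all $S$, so they apply to this sample. After rescaling $\varepsilon$ and $\delta$, Corollary 8 gives the optimal risk $\eta/(2(1-\eta))+\varepsilon$ for each class in its table, without an ERM oracle.
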